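# Max-Flow Corruption Budgets: Optimal Certificates against Forged Votes on Bradley–Terry Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

A corruption tolerance states how many rigged votes the claim "model $i$ is better than model $j$" withstands. Existing tolerances read only the votes between $i$ and $j$, although leaderboards pool all votes through the Bradley–Terry model. We determine what pooling is worth. Let uncorrupted votes follow this model with score gap $\Delta>0$, and let pairs be drawn independently from a fixed distribution. On every comparison graph, the optimal tolerance to forged votes grows at the rate $(1-e^{-\Delta})F$. Here $F$ is the maximum flow from $i$ to $j$ when the capacity of $u\to v$ is the frequency with which $u$ beats $v$. A polynomial-time certificate attains this rate. It is valid at all times, under any adaptive schedule, against forgers with no budget. For the top two of $M$ uniformly compared models with bounded scores, pooling gains a factor of order $M$. For close models, small error levels and well-sampled pairs, the certificate also needs only $1+o(1)$ times the votes of any valid method. Votes flipped after being seen are harder. Our rate is then within a factor $e^{\Delta}$ of the optimum. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time certificate comes within a factor $1.1$ on all graphs after polynomially many votes.

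## 1 Introduction

Leaderboards do not judge models one pair at a time. Chatbot Arena fits the Bradley–Terry model to all of its votes, so the standing of $i$ against $j$ rests largely on their battles with other models (Bradley and Terry, 1952; Chiang et al., 2024). Pooling helps to separate close models, but it also widens the attack. Votes rigged on other pairs can move the fitted order (Min et al., 2025), and a handful of votes can change the leader (Huang et al., 2025; Oyarhoseini et al., 2026).

Khosravi and Huo (2026a) proposed publishing a *corruption tolerance* $\widehat B_t$ with each claim. With high probability, at every time, the claim is true or more than $\widehat B_t$ votes were corrupted. For one pair with win probability $\frac12+\delta$, they showed that the best growth per vote is $2\delta$ for forged votes and $\delta$ for flipped ones. Their certificate for a claim uses only the direct votes, and they list the unused transitivity as a limitation. Under uniform sampling of $M$ models, it reads a fraction $2/(M(M-1))$ of the data.

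We ask how much rigging a claim withstands when every vote is used. The scores of the other models are unknown, and the attacker can distort any estimate of them. Separate confidence intervals for each pair are too weak for close models, because the evidence appears only after noise is averaged over many pairs.

Our answer is to bet on *paths* from $i$ to $j$. Along a path the unknown scores cancel exactly, and a network flow decides how the paths share the votes. The value of the flow determines the robustness of the claim, and its electrical energy determines the sampling error.

**Contributions.** All results assume Bradley–Terry votes, and (ii) to (iv) assume independently sampled pairs.

(i) We give polynomial-time tolerances that pool all pairs. They are valid for arbitrary scores and schedules against attackers who do not see future votes (Theorem 5.1).

(ii) We prove that the optimal rate against forged votes is exactly $(1-e^{-\Delta})$ times a maximum flow, on every graph and for every gap (Theorem 5.2).

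(iii) We prove finite-sample upper and lower bounds. Their leading constants match for close models, small error levels and well-sampled pairs (Theorems 5.3 and 5.4, Corollary 5.5).

(iv) We show that reaching the optimal rate against flipped votes is NP-hard (Theorem 5.6). On one pair the two attacks differ by a factor of two. On a graph they differ in computational complexity.

## 2 Problem Formulation

### 2.1 Votes, claims and the null hypothesis

Models $1,\dots,M$ have unknown real scores $\theta_u$, and we write $z_u=e^{\theta_u}$. Vote $t$ compares a pair $\{u,v\}$, which the platform or the attacker may choose in any way. The $\sigma$-field $\mathcal G_{t-1}$ contains the earlier votes, this pair, and all coins of the platform and the attacker. Given $\mathcal G_{t-1}$, the *uncorrupted winner* is $u$ with probability $p_{uv}=z_u/(z_u+z_v)$, and $v$ otherwise. The claim is $\theta_i>\theta_j$, and the null hypothesis is $\theta_i\le\theta_j$.

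### 2.2 Attackers and corruption tolerance

The attacker writes the winner of each corrupted vote. Let $N_t$ count the corrupted votes among the first $t$, over all pairs. We use two classes of Khosravi and Huo (2026a), neither of which has a budget.

- $\mathsf P$ (*forged votes*). Whether vote $t$ is corrupted is determined by $\mathcal G_{t-1}$. This covers fake votes on pairs of the attacker's choice.
- $\mathsf V$ (*flipped votes*). The attacker may see the uncorrupted winner before deciding.

**Definition 2.1.** A *tolerance* $\widehat B_t\in\{-1,0,1,\dots\}$ is a function of the first $t$ observed votes and the platform's coins. It is *valid* at level $\alpha$ against a class if
$$\mathbb P(\exists t:\ \widehat B_t\ge N_t)\le\alpha$$
for all null scores, all schedules and all attackers in the class.

### 2.3 The network of an honest stream

We measure the size of a tolerance on an *honest stream*. Pairs are drawn independently with probabilities $\omega_{uv}=\omega_{vu}$, nothing is corrupted, and $\Delta=\theta_i-\theta_j>0$. Put
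$$g=1-e^{-\Delta},\qquad q_{uv}=\omega_{uv}p_{uv},\qquad r_{uv}=\frac1{q_{uv}}+\frac1{q_{vu}}.$$
Thus $q_{uv}$ is the frequency of wins of $u$ over $v$. We call $r_{uv}$ the *resistance*, since $t/r_{uv}$ is the Fisher information in this pair's votes.

Each compared pair gives two arcs. The *capacity* of $(u,v)$ is
$$\kappa_{uv}=q_{uv}\ \text{ against }\mathsf P,\qquad \kappa_{uv}=1/r_{uv}\ \text{ against }\mathsf V.$$
Its *length* is $\kappa_{uv}r_{uv}$, which equals $1+z_u/z_v$ against $\mathsf P$ and $1$ against $\mathsf V$.

A *flow* assigns $f_e\in[0,\kappa_e]$ to each arc $e$ and is conserved at every model other than $i$ and $j$. Its *value* $|f|$ is the net inflow at $j$. Its *energy* is $\mathcal E(f)=\sum_e r_ef_e^2$, and its *average length* is $\sum_e\kappa_er_ef_e/|f|$. Let $F_{\mathsf P}$ and $F_{\mathsf V}$ be the largest values. Each equals the capacity of a minimum cut (Ford and Fulkerson, 1956).

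## 3 Related Work

**Anytime-valid leaderboards bet on single pairs.** The closest work is Khosravi and Huo (2026a). We take from it the definition of tolerance, the deflation of each wealth by its own cost, and the coupling and information arguments for lower bounds. Its certificates need no Bradley–Terry assumption. Khosravi and Huo (2026b) combine pairwise wealths into rank confidence sequences for genuine data.

**Inference on comparison graphs assumes genuine outcomes.** Electrical resistance governs Bradley–Terry estimation (Hendrickx et al., 2019), and recent guarantees cover general graphs (Han et al., 2026; Yang and Ma, 2026). Products along random paths appear in group synchronization (Abbe et al., 2018). Our stopping rule for counting wins is the inverse sampling of Haldane (1945).

**Robust ranking gives no sequential certificate.** Agarwal et al. (2020) characterize identifiability under corrupted comparisons by a condition on cuts. Datar et al. (2022) estimate scores despite Byzantine voters. The attack studies of Section 1 search for perturbations that change the fitted order. None of these determines the largest valid tolerance. Our trade-off between energy and capacity resembles the trade-off between variance and bounded influence of Hampel (1974).

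## 4 Method: Betting on Paths

### 4.1 The bet on one path

A *slot* for the arc $(u,v)$ is a run of consecutive votes on that pair, with a quota $m$. Let $x$ and $y$ be its observed wins of $u$ and of $v$ so far. The slot gives an estimate $R$ of $z_u/z_v$ and a *price* $\pi$. Corrupting $c$ of its votes accounts for at most a fraction $c/\pi$ of $R$.

| Class | Slot closes when | Estimate $R$ | Price $\pi$ |
|---|---|---|---|
| $\mathsf P$ | $y=m$ | $x/m$ | $x$ |
| $\mathsf V$ | $x+y=m$ | $x/(y+1)$ once closed, $0$ before | $\big(\frac1x+\frac1{y+1}\big)^{-1}$, or $0$ if $x=0$ |

Give a path $P$ from $i$ to $j$ one slot on each arc. Let $\rho_P$ be the product of their estimates and $\pi_P$ their smallest price. Then $\rho_P$ estimates $z_i/z_j$, which is at most $1$ under the null. For a bet $\lambda\in(0,1)$ and a cost $\gamma>0$, the path pays
$$Y_P=\min\big\{1-\lambda+\lambda\rho_P,\ (1-\lambda)e^{\gamma\pi_P}\big\}.\tag{1}$$
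The second term ensures that one corrupted vote is worth at most a factor $e^\gamma$.

### 4.2 Choosing the paths

Fix an accuracy $\eta\in(0,\eta_0]$ and a length bound $L\ge1$. Here $\eta_0$ is a small universal constant, and $A$ below is a large one. Define
$$H=\frac{2L}{\eta},\quad \ell_T=\log(MT),\quad k_T=\frac{AL^3\ell_T}{\eta^5},\quad J_T=\frac{A\ell_T}{\eta},\quad n_T=\frac{k_TJ_TL}{\eta}.$$
A *gambler* $G=(T,D,\gamma)$ has a horizon $T$, a guess $D$ for $e^\Delta-1$ and a cost $\gamma$. It acts as follows.

1. **Pilot.** Let $\hat q$ be the win frequencies in the first $\lceil\eta T\rceil$ votes. Compute $\hat r$ and $\hat\kappa$ from $\hat q$, and keep the pairs with $T/\hat r\ge n_T$.
2. **Flow.** In the estimated network of kept pairs, let $\hat f$ maximize
$$Q(f)=\frac D{1+D}|f|-\frac\gamma2\sum_e\hat r_ef_e^2\quad\text{subject to}\quad\sum_e\hat\kappa_e\hat r_ef_e\le2L|f|.$$
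Cancelling a cycle increases $Q$, so $\hat f$ is acyclic.
3. **Paths.** Draw $S=\lfloor T|\hat f|/k_T\rfloor$ independent paths from a path decomposition of $\hat f$. Each contains $e$ with probability $\hat f_e/|\hat f|$. Discard those of estimated length above $H$. Give up if some arc $e$ lies on more than $S_e=(1+\eta)T\hat f_e/k_T+J_T$ paths.
4. **Slots.** Later votes on a pair fill its slots one after another. The quota on $e=(u,v)$ is $\lfloor(1-4\eta)T\hat q_{vu}/S_e\rfloor$ against $\mathsf P$ and $\lfloor(1-4\eta)T(\hat q_{uv}+\hat q_{vu})/S_e\rfloor$ against $\mathsf V$.
5. **Wealth.** The wealth is $K^G_t=\prod_PY_P$, with $\lambda=(1-13\eta)\gamma k_T/(1+D)$. It is $0$ during the pilot and after giving up.

On every retained arc, whatever the data,
$$\hat r_eS_e/T\le(1+\eta)H/k_T+J_T/n_T\le3H/k_T.\tag{2}$$
Hence every quota is at least $1/\eta$.

### 4.3 A grid of gamblers

We run the gamblers $T=\lceil(1+\eta)^{a_1}\rceil$, $D=(1+\eta)^{a_2}$, $\gamma=(1+\eta)^{a_3}$ for integers $a_1\ge0$, $a_2$, $a_3$ with
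$$1/T\le D\le2T^L,\qquad 1/(2T)\le\gamma\le\eta/k_T.$$
Their weights $w_G=\prod_{s=1}^3\frac1{4(1+a_s^2)}$ sum to less than one. We publish
$$\widehat B_t=\max\{b\in\{0,1,\dots\}:\Phi_t(b)\ge1/\alpha\},\qquad\Phi_t(b)=\sum_Gw_GK^G_te^{-\gamma b},$$
or $-1$ if the set is empty.

The *tuning-free* tolerance uses $\sum_{s\ge1}2^{-s}\Phi^{(s)}_t$ in place of $\Phi_t$, where $\Phi^{(s)}_t$ has $\eta=2^{-s}\eta_0$ and $L=2^s$. Only polynomially many gamblers have finished their pilot by time $t$, and each solves one convex quadratic program. The running time is therefore polynomial in $M$ and $t$.

## 5 Theoretical Guarantees

Proofs are in Appendix A.

### 5.1 Validity against adaptive attackers

**Theorem 5.1 (Validity).** *For all $\eta$ and $L$, and in the tuning-free form, the $\mathsf P$ version of $\widehat B_t$ is valid against $\mathsf P$. The $\mathsf V$ version is valid against $\mathsf V$.*

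The attacker may corrupt the pilot, see the paths and steer the schedule. Running each ordered pair at level $\alpha/M^2$ makes all claims valid at once.

### 5.2 The optimal rate is a maximum flow

**Theorem 5.2 (Max-flow theorem).** *Consider any honest stream.*

*(a) The tuning-free tolerance against $\mathsf P$ satisfies*
$$\liminf_{t\to\infty}\widehat B_t/t\ \ge\ (1-e^{-\Delta})F_{\mathsf P}\quad\text{almost surely.}$$
*Every tolerance valid against $\mathsf P$ has $\limsup_t\mathbb P(\widehat B_t\ge ct)\le\alpha$ for each $c>(1-e^{-\Delta})F_{\mathsf P}$.*

*(b) Against $\mathsf V$, the first statement holds with the rate $gF_{\mathsf V}$ and the second for each $c>e^\Delta gF_{\mathsf V}$.*

In words, count the vote-disjoint chains "$i$ beats $u$, $u$ beats $v$, …, beats $j$". To first order, the claim withstands a fraction $1-e^{-\Delta}$ of that number of forgeries. With two models this is the known rate $2\delta$.

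A cut is optimal because of concavity. Raising the log odds of $u$ over $v$ by $x$ to their observed value takes $q_{uv}(1-e^{-x})$ forgeries per vote. The attacker therefore does best by faking the whole gap across one cut.

**Example: the top two.** Sample pairs uniformly, and let $i$ and $j$ be the two best models. Send $q_{ij}$ directly and $q_{uj}$ along $i\to u\to j$ for each other $u$. This is feasible because $q_{iu}\ge q_{uj}$, and it saturates every arc into $j$. So the optimal tolerance is, to first order,
$$(1-e^{-\Delta})\times(\text{number of losses of }j\text{ against all models}).$$
Direct votes alone give the same formula with only the losses against $i$. If all scores lie within $R_0$ of each other, pooling gains a factor of at least $(M-1)/(1+e^{R_0})$. This flow has average length at most $3+e^{R_0}$.

### 5.3 How many votes are needed

Call a flow of positive value *admissible at time $t$* if its average length is at most $L$ and every pair it uses has $t/r_{uv}\ge2n_t$. For fixed $L$ and $\eta$, this asks for information of order $\log^2(Mt)$ on each pair used. It does not ask that any single pair resolve the gap.

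**Theorem 5.3 (Finite-sample tolerance).** *There is a universal constant $C$ with the following property, for either class. Let $\beta\in(0,1)$ and*
$$\Lambda=\log\frac1\alpha+\frac1\eta\log\frac1\beta+C\log\frac{L\ell_t}\eta.$$
*On an honest stream, for each flow $f$ admissible at time $t$, with probability at least $1-\beta-t^{-2}$,*
$$\widehat B_t\ \ge\ (1-C\eta)\,g\,t|f|-\sqrt{2\Lambda t\max\{\mathcal E(f),|f|\}}-\frac{Ck_t\Lambda}\eta.$$

**Theorem 5.4 (Lower bound).** *Take any tolerance valid against $\mathsf P$ (put $c=1$) or against $\mathsf V$ (put $c=e^\Delta$), even one designed for the given $\theta$ and $\omega$. Suppose that on the honest stream $\mathbb P(\widehat B_t\ge b)\ge1-\beta$ for some $b\ge0$. Suppose also that $\Lambda_0=(1-\beta)\log\frac1{2\alpha}-1$ is positive. Then*
$$\Psi=\max_f\Big\{\Delta t|f|-\sqrt{2e^{-\Delta}\Lambda_0t\,\mathcal E(f)}\Big\}$$
*is positive, and its maximizers satisfy $\mathcal E(f)\ge|f|$. Moreover, for every $\eta\in(0,1]$,*
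$$b\le(1+\eta)\,c\,\Psi+\frac2\eta\log\frac1\alpha.$$

The two bounds have the same form. The sampling error depends on the energy of the flow, and $M$ appears explicitly only inside logarithms. For small $b$ the best flow is the electrical one, and for large $b$ it is a maximum flow.

**Corollary 5.5 (Optimal number of votes).** *Let $\Delta\le\eta$. Suppose that some valid tolerance reaches $b\ge0$ at time $t$ with probability at least $1-\eta$. Assume that:*

1. *a maximizer of $\Psi$ at $\beta=\eta$ has average length at most $L$ and uses only pairs with $t/r_{uv}\ge2n_{2t}$;*
2. *$\log(1/\alpha)\ge\eta^{-2}\log(L\ell_{2t}/\eta)$;*
3. *$b+\log(1/\alpha)/\Delta\ge k_{2t}\log(1/\alpha)/\eta^2$.*

*Then our tolerance for the same class reaches $b$ at time $(1+O(\eta))t$, with probability at least $1-\eta-t^{-2}$.*

Condition 1 holds on any graph once $L$ bounds the lengths of its paths and all its pairs are well sampled. Condition 3 holds if the gap is small or the target $b$ is large.

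### 5.4 Flipped votes are computationally hard

If running time is ignored, the optimal rate against $\mathsf V$ is (Appendix A.6)
$$R^*=\inf_{\theta':\,\theta'_i\le\theta'_j}\ \sum_{\{u,v\}}\omega_{uv}\,|p_{uv}(\theta)-p_{uv}(\theta')|.$$

**Theorem 5.6 (Hardness).** *Fix $\alpha\le\frac1{10}$. Suppose that a tolerance is valid against $\mathsf V$ and computable in time polynomial in $M$ and $t$. Suppose that on every honest stream with $R^*>0$,*
$$\mathbb P(\widehat B_t\ge tR^*/1.1)\ge\tfrac23$$
*for all $t$ above a fixed polynomial in $M$, $1/R^*$ and $1/\min_eq_e$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the Unique Games Conjecture, the same holds with any constant in place of $1.1$.*

By Theorem 5.3, our tuning-free tolerance meets the corresponding requirement for forged votes. The hard instances have a large gap, as Theorem 5.2(b) shows they must.

## 6 Conclusion and Discussion

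On a Bradley–Terry leaderboard, the number of forged votes that a claim withstands is determined by a maximum flow in the graph of wins. Betting on paths attains this rate in polynomial time. Against flipped votes it is nearly optimal for close models, and the general problem is NP-hard.

The results have limits. Validity needs the Bradley–Terry model with fixed scores, and we do not treat ties or attackers who see future votes. The growth results need independent sampling of pairs. The finite-sample guarantee ignores pairs with few votes, and its requirement grows polynomially with the path length. We have not tuned the constants, which are large, and we report no experiments.

## Appendix A: Proofs

### A.1 Two facts used throughout

Ville's inequality states that a nonnegative supermartingale starting at or below $1$ ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939).

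If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le\nu$, and $\eta\in(0,1]$, then Markov's inequality for $(1+\eta)^X$ gives
$$\mathbb P\big(X\ge(1+\eta)\nu+x\big)\le(1+\eta)^{-x}\le e^{-\eta x/2}\qquad(x\ge0).\tag{3}$$
All constants in $O(\cdot)$ are universal.

### A.2 Proof of Theorem 5.1

Fix null scores and a gambler that has finished its pilot without giving up. The slot that receives vote $t$, if any, is determined by $\mathcal G_{t-1}$. Consider a slot $s$ on $(u,v)$ with quota $m$, and write $p=p_{uv}$.

*A martingale for each slot, class $\mathsf P$.* Let $x^\circ$ and $y^\circ$ count the wins of $u$ and $v$ among the slot's uncorrupted votes. Put
$$R_s^\circ=\frac{x^\circ}m,\qquad U_s=\frac{x^\circ z_v/z_u+m-y^\circ}m.$$
The process $U_s$ starts at $1$. It moves only at an uncorrupted vote in the slot, which is a $\mathcal G_{t-1}$-event. Its mean increment is then $(pz_v/z_u-(1-p))/m=0$. Also $y^\circ\le m$.

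*Class $\mathsf V$.* Let $x^\circ$ and $y^\circ$ count the uncorrupted winners of all the slot's votes, including the hidden ones. Put $R^\circ_s=x^\circ/(y^\circ+1)$ once the slot closes, and $0$ before. Define
$$U_s=\frac{z_v}{z_u}\,\mathbb E_\xi\frac{x^\circ+\xi}{m-x^\circ-\xi+1},\qquad\xi\sim\mathrm{Bin}(m-x^\circ-y^\circ,p).$$
This is a martingale. It starts at $1-p^m$, because $\binom mx\frac x{m-x+1}=\binom m{x-1}$ gives
$$\mathbb E\frac\xi{m-\xi+1}=\frac p{1-p}(1-p^m),\qquad\xi\sim\mathrm{Bin}(m,p).\tag{4}$$

In both classes $U_s\ge R^\circ_sz_v/z_u\ge0$ at all times.

*The effect of corruption.* Suppose the slot holds $c_s$ corrupted votes and $\pi_s>0$. Then $x^\circ\ge x-c_s$ and $y^\circ\le y+c_s$, so in both classes
$$R^\circ_s\ge R_s(1-c_s/\pi_s)^+.$$
Let $c_P=\sum_{s\in P}c_s$ and $V_P=1-\lambda+\lambda\prod_{s\in P}U_s$. We claim that
$$Y_P\le e^{\gamma c_P}V_P.\tag{5}$$
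If $c_P\ge\pi_P$, this follows from the second term of (1) and $V_P\ge1-\lambda$.

Suppose instead that $c_P<\pi_P$. The ratios $z_v/z_u$ along $P$ multiply to $z_j/z_i\ge1$, so
$$V_P\ge1-\lambda+\lambda\rho_P(1-c_P/\pi_P).$$
The function $c\mapsto\gamma c+\log\big(1-\lambda+\lambda\rho_P(1-c/\pi_P)\big)$ is concave on $[0,\pi_P]$. Its minimum is therefore at an endpoint, and equals $\log Y_P$. This proves (5).

*Conclusion.* Let $Z^G_t=\prod_PV_P$, and set $Z^G_t=1$ during the pilot or after giving up. This product is affine in each $U_s$, and a vote moves at most one $U_s$, whose index is predictable. Hence $Z^G$ is a nonnegative supermartingale starting at $1$.

The slots of a gambler are disjoint, so (5) gives $K^G_t\le e^{\gamma N_t}Z^G_t$. If $\widehat B_t\ge N_t$, then
$$1/\alpha\le\Phi_t(N_t)\le\sum_Gw_GZ^G_t.$$
Ville's inequality completes the proof. The same argument covers the tuning-free mixture. ∎

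### A.3 Proof of Theorem 5.3

**Step 1: choice of a gambler.** Write $\bar{\mathcal E}=\max\{\mathcal E(f),|f|\}$. Since $\widehat B_t\ge-1$, we may assume that the claimed bound exceeds $-1$. Then
$$gt|f|\ge\sqrt{2\Lambda t\bar{\mathcal E}}\qquad\text{and}\qquad gt|f|\ge k_t.$$
Put $\gamma_0=\min\{\sqrt{2\Lambda/(t\bar{\mathcal E})},\ \eta/k_t\}$. It satisfies $\gamma_0\bar{\mathcal E}\le g|f|$, and hence $\gamma_0\le g$. Choose grid values with
$$\frac t{1+\eta}\le T\le t,\qquad\frac{\gamma_0}{1+\eta}\le\gamma\le\gamma_0,\qquad e^\Delta-1\le D\le(1+\eta)(e^\Delta-1).$$

These lie in the permitted ranges. Indeed $|f|\le1$, $\bar{\mathcal E}\le L$ and $t\ge n_t$, so $\gamma_0\ge1/t$ and $D\ge g\ge1/T$. The flow also contains a path of at most $L$ arcs, each with $z_u/z_v\le r_{uv}\le T$, so $e^\Delta\le T^L$. The three grid indices are $O(L\ell_t/\eta)$, which gives $\log(1/w_G)\le C\log(L\ell_t/\eta)$.

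From now on $k,J,n,\ell$ are evaluated at $T$. Call a probability *negligible* if it is at most $(MT)^{-20}$. We exclude $O(M^2+T^2)$ events of negligible probability, which costs at most $t^{-2}$ in total.

**Step 2: the pilot and the flow.** By Chernoff bounds, except with negligible probability for each arc:

- an arc with $q_e\ge n/(4T)$ has $|\hat q_e/q_e-1|\le\eta$;
- an arc with $q_e<n/(4T)$ has $\hat q_e<n/T$, so its pair is not kept.

Condition on such a pilot. On kept pairs, $\hat q/q$, $\hat\kappa/\kappa$ and $r/\hat r$ all lie in $[1-\eta,1+\eta]$. Every pair used by $f$ is kept, and $(1-\eta)f$ is feasible for the program. Therefore
$$Q(\hat f)\ge(1-\eta)\big(g|f|-\gamma\bar{\mathcal E}/2\big)>0.\tag{6}$$
Scaling $\hat f$ down keeps it feasible and cannot increase $Q$. Differentiating at scale one gives
$$\gamma\sum_e\hat r_e\hat f_e^2\le\frac D{1+D}|\hat f|\le2Q(\hat f).\tag{7}$$

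**Step 3: the slots close in time.** The number of paths through $e$ is binomial with mean at most $T\hat f_e/k$. By (3), it exceeds $S_e$ with negligible probability.

Against $\mathsf P$, the slots on $(u,v)$ then need at most $(1-3\eta)Tq_{vu}$ wins of $v$. The votes between the pilot and time $T$ supply a binomial number with mean at least $(1-2\eta)Tq_{vu}$. This suffices except with negligible probability. Against $\mathsf V$, the same holds with $\omega_{uv}$ in place of $q_{vu}$.

For Steps 4 to 6, continue the stream forever and fill the slots of all retained paths, even if the gambler gave up. Given the paths, the slots are independent, and the law of each depends only on its arc. So, given the pilot, the $S$ paths together with their slots are independent and identically distributed.

**Step 4: one slot.** Put $\varepsilon=\eta/H$ and $\nu_e=r_eS_e/T$. By (2), $\nu_e=O(\varepsilon^2/(A\ell))$ on retained arcs.

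Consider a slot on $e=(u,v)$, with $\zeta=z_u/z_v$ and $p=p_{uv}$. Its expected final counts $(\bar x,\bar y)$ are $(m\zeta,m)$ against $\mathsf P$ and $(mp,m(1-p))$ against $\mathsf V$. In both cases
$$\bar x\ge(1-6\eta)\frac{Tq_{uv}}{S_e},\qquad\bar y\ge(1-6\eta)\frac{Tq_{vu}}{S_e},\qquad\delta:=\frac1{\bar x}+\frac1{\bar y}\le\frac{\nu_e}{1-6\eta}.\tag{8}$$

Call the slot *regular* if $x/\bar x$ and $y/\bar y$ are within $\varepsilon/4$ of $1$. Against $\mathsf V$ the counts are binomial. Against $\mathsf P$, we have $y=m$, and $x$ is Poisson with mean $\zeta$ times a Gamma$(m)$ variable. Chernoff bounds show that the slot is irregular with probability $O(e^{-\Omega(\varepsilon^2/\delta)})$, which is negligible for large $A$. There are at most $T^2$ slots.

Let $\xi=R/\zeta-1$, and let $\bar\xi$ equal $\xi$ on a regular slot and $0$ otherwise. Then
$$|\bar\xi|\le\varepsilon,\qquad|\mathbb E\bar\xi|\le T^{-9},\qquad\mathbb E\bar\xi^2\le(1+O(\eta))\nu_e.\tag{9}$$
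The first bound follows from regularity. We check the other two for each class.

Against $\mathsf P$, the negative binomial moments are $\mathbb E\xi=0$ and $\mathbb E\xi^2=\delta$. The bound on $\mathbb E\bar\xi$ follows by Cauchy–Schwarz.

Against $\mathsf V$, (4) gives $|\mathbb E\xi|=p^m\le e^{-\bar y}$, and always $|\xi|\le T^2$. This bounds $\mathbb E\bar\xi$. For the second moment, write
$$\xi=\frac{(x-\bar x)/(1-p)-\zeta}{\zeta(y+1)}.$$
The numerator has second moment $\bar x^2(\delta+\bar y^{-2})$. On a regular slot the denominator is at least $(1-\varepsilon/4)\bar x$. This proves (9).

Finally, $Jk\le\eta n\le\eta T\hat\kappa_e$ gives $S_e\le(1+2\eta)T\hat\kappa_e/k$. By (8), a regular slot in either class has price
$$\pi\ge(1-\varepsilon/4)(1-6\eta)\,T\kappa_e/S_e\ge(1-10\eta)k.\tag{10}$$

**Step 5: one path.** A retained path $P$ has at most $H$ arcs. Put
$$\Xi=\prod_{s\in P}(1+\bar\xi_s)-1,\qquad\nu_P=\sum_{e\in P}\nu_e\le\eta.$$
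Then $|\Xi|\le e^\eta-1$. By independence and (9), given $P$,
$$|\mathbb E\Xi|\le T^{-7},\qquad\mathbb E\Xi^2\le(1+O(\eta))\nu_P+O(T^{-7}).$$

If all slots of $P$ are regular, then $\rho_P=e^\Delta(1+\Xi)$. Using $\lambda\le\eta$ and (10),
$$\frac{\lambda\rho_P}{1-\lambda}\le\frac{(1-13\eta)e^\eta}{1-\eta}\,\gamma k\le\gamma\pi_P.$$
So the first term of (1) is the smaller one, and $Y_P=1+X_P$, where
$$X_P=\mu(g+\Xi),\qquad\mu=\lambda e^\Delta\in[(1-14\eta)\gamma k,\ \gamma k].$$
Define $X_P$ by this formula for every retained path, and put $X_P=0$ for a discarded one.

We have $\mu\le\eta$ and $|X_P|\le2\eta$. Taylor's theorem gives
$$(1+X_P)^{-\eta}\le1-\eta\big[X_P-(\tfrac12+O(\eta))X_P^2\big].$$
Since $g\ge1/T$ and $\mu g\le\eta$, the bracket has conditional mean, given a retained $P$, at least
$$(1-O(\eta))\,\gamma kg-(\tfrac12+O(\eta))\,\gamma^2k^2\nu_P.\tag{11}$$

**Step 6: summing over paths.** The mean estimated length of a path is at most $2L$, so a path is retained with probability at least $1-\eta$. Also $T|\hat f|-k\le Sk\le T|\hat f|$.

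Every estimated length is at least $1$, so $\sum_e\hat f_e\le2L|\hat f|$. Kept pairs have $r_e\le(1+\eta)T/n$. Therefore
$$Sk^2\,\mathbb E[\nu_P;\ P\text{ retained}]\le k\sum_e\hat f_er_eS_e\le(1+\eta)T\mathcal E(\hat f)+O(\eta)T|\hat f|.$$
Combine this with (11), the inequality $\gamma\le g$ and (7). We obtain
$$\mathbb E\prod_P(1+X_P)^{-\eta}\le\exp\Big(-\eta\gamma\big[(1-O(\eta))TQ(\hat f)-k\big]\Big).$$
By Markov's inequality, outside an event of probability $\beta$ and the excluded events,
$$\log K^G_t\ge\gamma\big[(1-O(\eta))TQ(\hat f)-k\big]-\eta^{-1}\log(1/\beta).$$

Now $\widehat B_t\ge\lfloor\log(\alpha w_GK^G_t)/\gamma\rfloor$. With (6), this gives
$$\widehat B_t\ge(1-O(\eta))gt|f|-\frac{\gamma t\bar{\mathcal E}}2-\frac\Lambda\gamma-k-1.$$
The choice of $\gamma$ gives
$$\frac{\gamma t\bar{\mathcal E}}2+\frac\Lambda\gamma\le(1+\eta)\Big(\sqrt{2\Lambda t\bar{\mathcal E}}+\frac{k_t\Lambda}\eta\Big).$$
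By Step 1, $\eta\sqrt{2\Lambda t\bar{\mathcal E}}\le\eta gt|f|$. The theorem follows. ∎

### A.4 Proof of Theorem 5.4

*A family of attacks.* Let $\varphi$ assign to each model a number in $[0,\Delta]$, with $\varphi_i=0$ and $\varphi_j=\Delta$. The scores $\theta'=\theta+\varphi$ satisfy the null. Keep the schedule $\omega$.

Write $\sigma(x)=1/(1+e^{-x})$. On an arc $(u,v)$ with $\varphi_v>\varphi_u$, put $d=\theta_u-\theta_v$ and split $\varphi_v-\varphi_u=x'+x''$ with $x',x''\ge0$. Under $\theta'$ the log odds of $u$ are $d-x'-x''$. The attacker raises them to $d-x''$, independently at each vote.

- In $\mathsf P$, it overwrites the vote by a win of $u$ with probability $\sigma(d-x'')(1-e^{-x'})$. Direct substitution gives the required odds. The corruption rate per vote of the stream is at most $q_{uv}(1-e^{-x'})\le\kappa_{uv}x'$.
- In $\mathsf V$, it flips wins of $v$ at random, at the rate $\omega_{uv}[\sigma(d-x'')-\sigma(d-x'-x'')]$. We have $\sigma'(d-x)\le e^{|x|}\sigma'(d)$ and $\omega_{uv}\sigma'(d)=1/r_{uv}$. So the rate is at most $\kappa_{uv}e^{x''}(e^{x'}-1)\le e^\Delta\kappa_{uv}x'$.

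Let $\mathbb P'$ be the law of the attacked stream. The same bound on $\sigma'$ controls the divergence between the observed laws of the first $t$ votes. Thus
$$\mathbb E'N_t\le ct\sum_e\kappa_ex'_e,\qquad\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{te^\Delta}2\sum_e\frac{(x''_e)^2}{r_e}.\tag{12}$$

*The best attack.* Put $\varrho=\sqrt{2e^{-\Delta}\Lambda_0/t}$. Let $\tau$ range over nonnegative arc weights with $\sum_e\tau_e^2/r_e\le\varrho^2$. By Cauchy–Schwarz and the minimax theorem,
$$\Psi/t=\max_f\min_\tau\Big\{\Delta|f|-\sum_e\tau_ef_e\Big\}=\min_\tau\max_f\Big\{\Delta|f|-\sum_e\tau_ef_e\Big\}.$$
Fix a minimizing $\tau$. Linear programming duality, applied to the conservation constraints, gives a potential with $\varphi_i=0$, $\varphi_j=\Delta$ and
$$\sum_{(u,v)}\kappa_{uv}(\varphi_v-\varphi_u-\tau_{uv})^+=\Psi/t.$$
Clipping $\varphi$ to $[0,\Delta]$ does not increase this sum. Take $x''=\min\{\varphi_v-\varphi_u,\tau_{uv}\}$. Then (12) gives $\mathbb E'N_t\le c\Psi$ and $\mathrm{KL}\le\Lambda_0$.

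*The contradiction.* Suppose that $\Psi=0$, or that $b$ exceeds the stated bound. In the first case $N_t=0$. In the second, (3) gives $\mathbb P'(N_t>b)\le\alpha$. In either case, validity implies $\mathbb P'(\widehat B_t\ge b)\le2\alpha$. The data-processing inequality then yields
$$\mathrm{KL}\ge(1-\beta)\log\tfrac1{2\alpha}-\log2>\Lambda_0,$$
which is impossible.

*The energy of a maximizer.* A maximizer $f$ is acyclic, since cancelling a cycle lowers the energy. Decompose it into paths, and put $d_P=\sum_{e\in P}r_ef_e$ and $d^*=\Delta\sqrt{\mathcal E(f)}/\varrho$.

The flow on any of these paths can be decreased, so optimality gives $d_P\le d^*$. If $P$ has no saturated arc, its flow can also be increased, so $d_P=d^*$. If $P$ has a saturated arc $e$, then $d_P\ge r_e\kappa_e\ge1$.

Some arc is saturated, because the objective is positive and homogeneous. Hence $d^*\ge1$, and every $d_P\ge1$. Summing over the decomposition gives $\mathcal E(f)\ge|f|$. ∎

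### A.5 Proofs of Theorem 5.2 and Corollary 5.5

*Theorem 5.2.* If the maximum flow is zero, the growth bound is trivial. Otherwise take a maximum flow $f$. For each large $s$, it is admissible for the $s$th component of the tuning-free tolerance at all large $t$. The mixture is at least that component run at level $2^{-s}\alpha$.

Apply Theorem 5.3 with $\beta=t^{-2}$. The Borel–Cantelli lemma gives $\liminf\widehat B_t/t\ge(1-C2^{-s}\eta_0)g|f|$ almost surely. Now let $s\to\infty$.

For the converse, take a minimum cut. Put $\varphi=0$ on the side of $i$ and $\varphi=\Delta$ on the other side, and use the attack of Appendix A.4 with $x''=0$. The observed stream has exactly the honest law. The fraction $N_t/t$ converges to $gF_{\mathsf P}$ in class $\mathsf P$, and to at most $(e^\Delta-1)F_{\mathsf V}=e^\Delta gF_{\mathsf V}$ in class $\mathsf V$. For any larger $c$, validity gives
$$\mathbb P(\widehat B_t\ge ct)\le\alpha+\mathbb P'(N_t>ct)\to\alpha.\qquad∎$$

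*Corollary 5.5.* Write $\Lambda_1=\log(1/\alpha)$ and take $\beta=\eta$. By condition 2, both $\Lambda_0$ and $\Lambda$ equal $(1\pm O(\eta))\Lambda_1$ at all times up to $2t$. Let $f$ be the maximizer of condition 1, and put
$$X=\Delta t|f|,\qquad Y=\sqrt{2e^{-\Delta}\Lambda_0t\mathcal E(f)}.$$

Theorem 5.4 gives $X>Y$ and $\mathcal E(f)\ge|f|$, and these imply $X\ge\Lambda_1/\Delta$. It also gives $b\le2X+2\Lambda_1/\eta\le4X$. By condition 3, therefore, $k_{2t}\Lambda_1/\eta\le5\eta X$. So the additive terms of Theorems 5.3 and 5.4 are both $O(\eta)X$. In particular $b\le X-Y+O(\eta)X$.

At time $ut$ with $u\in[1,2]$, Theorem 5.3 and $g\ge(1-\eta)\Delta$ give
$$\widehat B_{ut}\ge uX-\sqrt u\,Y-O(\eta)X\ge X-Y+\big(u-\sqrt u-O(\eta)\big)X.$$
This is at least $b$ for some $u=1+O(\eta)$. ∎

### A.6 The rate against flips and proof of Theorem 5.6

*The rate $R^*$.* Under any null $\theta'$, a flipping attacker can reproduce the honest law at the corruption rate $\sum\omega_{uv}|p_{uv}(\theta)-p_{uv}(\theta')|$. As in Appendix A.5, no valid tolerance grows faster than $R^*$.

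To attain $R^*$, let $t_{uv}$ and $x_{uv}$ count a pair's votes and the observed wins of $u$. Publish the largest integer strictly below
$$\inf_{\theta'_i\le\theta'_j}\ \sum_{\{u,v\}:\,t_{uv}>0}\Big(|x_{uv}-t_{uv}p_{uv}(\theta')|-\sqrt{\tfrac12t_{uv}\log(2M^2t_{uv}^2/\alpha)}\Big),$$
or $-1$ if that is larger. Apply Hoeffding's inequality to the uncorrupted winners, with a union bound over pairs and counts. Under the null, with probability at least $1-\alpha$, the display is at most $N_t$ at all times. On an honest stream it equals $tR^*-o(t)$ almost surely.

*The hard problem.* Take an undirected graph with $m$ edges, terminals $a_0$ and $a_1$, and a constant $l$. Let $\mathrm{OPT}\ge1$ be the fewest edges that meet every $a_0$–$a_1$ path of at most $l$ edges. We use two published results.

- For $l=4$, approximating $\mathrm{OPT}$ within a factor $1.1377$ is NP-hard (Baier et al., 2010).
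- Under the Unique Games Conjecture, every constant factor is NP-hard for some constant $l$ (Lee, 2017, Theorem 1.4).

*The instance.* Choose an even $d=O(l\log(m+1))$ with $4me^{-(d-1)/(2l+2)}\le10^{-3}$, and put $\Delta=(l+\frac12)d$.

For each vertex $a$, create a *ladder* of models $(a,0),\dots,(a,\Delta)$ whose scores are their levels. Compare consecutive levels with weight $20(m+1)$. For each edge $ab$, compare $(a,d)$ with $(b,0)$ and $(b,d)$ with $(a,0)$, each with weight $1$. Call these *cross pairs*.

Divide the weights by their total $W$ to obtain $\omega$. Let $i=(a_0,\Delta)$ and $j=(a_1,0)$. We show that
$$|WR^*-\mathrm{OPT}|\le10^{-3}.\tag{13}$$

*Upper bound.* Remove an optimal edge set. Add $\min\{\mathrm{dist}(a_0,a),l+1\}\,\Delta/(l+1)$ to every score in the ladder of $a$. The new scores satisfy the null, and the ladder pairs are unchanged.

The cross pairs of a surviving edge keep log odds at least $d/(2l+2)$, so each contributes at most $e^{-d/(2l+2)}$. A removed edge has one cross pair that contributes at most $1$, and the other contributes at most $e^{-d}$. The total is at most $\mathrm{OPT}+10^{-3}$.

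*Lower bound.* Consider null scores with weighted sum at most $m+1$. Since $|\sigma(1+x)-\sigma(1)|\ge\min\{|x|,1\}/10$, the changes in the log odds of all ladder pairs total at most $\frac12$.

Along any $a_0$–$a_1$ path of at most $l$ edges, the log odds of the forward cross pairs must therefore fall by at least $\Delta-\frac12$ in total. One of them falls by at least $d+(d-1)/(2l)$. That pair contributes at least $1-2e^{-(d-1)/(2l)}$. The edges with such a pair meet every short path, so there are at least $\mathrm{OPT}$ of them. This proves (13).

*The algorithm.* The quantities $M$, $W$, $1/R^*$ and $1/\min_eq_e$ are polynomial in $m$. Simulate the honest stream for a sufficiently large polynomial number $t$ of votes, and compute $\widehat B_t$.

The attack in the first paragraph and (3) give $\mathbb P(\widehat B_t>1.01\,tR^*)\le\alpha+0.01$. So, with probability above $0.55$,
$$WR^*/1.1\le W\widehat B_t/t\le1.01\,WR^*.$$
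By (13), the median of independent runs approximates $\mathrm{OPT}$ within a factor $1.12$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. The same argument with Lee's theorem gives the last statement. ∎
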